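# Sharp Limits on Certifying Connectivity Scores from Hashed Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pruning method SNACS scores the connection between two filters by a conditional mutual information, given all other filters in the layer, and estimates this score from a hash table. We determine how far such estimates can be improved when they must be distribution-free lower confidence bounds. We consider quantized activations and the total of the $d$ scores entering one filter. With $N$ samples, the collision-free plug-in estimate of this total is at most $\frac13\log_2N$. For every distribution, any lower confidence bounds total at most $\frac23\log_2N+1$ with probability at least $4/5$.

Our main result concerns bounds that see the conditioning filters only through an unknown, uniformly random hash function with $F\ge\sqrt N$ buckets. If each activation takes at most $q$ values, the ceiling becomes
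$$\tfrac13\log_2\min\{N^{3/4}F^{1/2},\,N^{3/2}\}+O(\log(dq)).$$
The leading term is $\frac5{12}\log_2N$ for the linear-size table of SNACS, and no larger table raises it above $\frac12\log_2N$. One ReLU filter with independent binary inputs attains each ceiling to within $O(\log\log N)$.

## I. Introduction

Pruning reduces the memory and computation of a deep neural network by removing connections that contribute little. Some methods judge a connection by its weight. Others ask how much information it carries beyond what the remaining connections already provide. The second approach accounts for redundancy, but its scores must be estimated from a finite sample of activations.

SNACS, due to Ravi Ganesh, Blanchard, Corso and Yasaei Sekeh [1], combines the two approaches through the Adaptive Conditional Mutual Information (ACMI). Its estimator quantizes the activations, hashes them into $c_HN$ buckets, and counts collisions. The analysis in [1] concerns a single score as $N\to\infty$ in fixed dimension. The algorithm, however, computes a score for every filter of a wide layer, each time conditioning on all the others. It is natural to ask how much of this connectivity $N$ samples can establish, and how much a better estimator or a larger table would help.

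We answer this for *certified* estimators, which rarely overstate a score, whatever the distribution. Any estimator with a distribution-free error bar becomes certified once the error bar is subtracted. Our contributions, all for quantized activations, are as follows.

- We bound the total plug-in score and the total certified score of a filter by explicit multiples of $\log N$, independently of the layer's width.
- We find the ceiling for certified estimators that use a random hash table with $F\ge\sqrt N$ buckets. It holds for every distribution with $d$ input filters and $q$ activation levels, with an error term $O(\log(dq))$.
- We give an example on which all the leading constants are attained. Up to factors polynomial in $d$, certifying its scores takes $2^{4d/5}$ samples with a linear-size table, $2^{2d/3}$ with an arbitrarily large table, and $2^{d/2}$ without hashing. The plug-in estimator takes $2^d$.

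## II. Related Works

### A. Dependency Measures for Pruning

MINT [2] prunes with the conditional form of the geometric mutual information of Yasaei Sekeh and Hero [3]. SNACS adds a scaling function and adapts the dependence-graph estimator of Noshad, Zeng and Hero [4]. The guarantees in [1], [3], [4] are for particular estimators. They do not limit what other functions of the same hash table can achieve.

### B. Distribution-Free Limits

McAllester and Stratos [5] show by a birthday argument that a distribution-free lower confidence bound on Shannon mutual information is, with high probability, at most $2\ln N+5$. A bound of that size is uninformative for one ACMI score, which lies in $[0,1]$. Theorem 1(b) combines their idea with Han's inequality [6] to constrain all the scores together. Theorem 1(c) shows that hashed estimators fall short of the birthday limit, even with an arbitrarily large table.

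Shah and Peters [7] prove that conditional independence cannot be tested when the conditioning variable is continuous and unrestricted. Canonne et al. [8] study the worst-case sample complexity of one discrete test. Our ceilings apply to each individual distribution and to all $d$ leave-one-out scores at once.

### C. Collision-Based Testing

The closest techniques come from generalized uniformity testing. Batu and Canonne [9] and Diakonikolas, Kane and Stewart [10] show that, at constant accuracy, testing uniformity on an unknown set of size $n$ takes order $n^{2/3}$ samples. We borrow their idea of comparing second and third moments, and our exponent for $F\ge N^{3/2}$ corresponds to theirs. We also follow P. Valiant [11] in combining moment matching with the Poisson approximation of Roos [12].

These works observe true collisions. In a smaller table, true collisions are hidden among accidental ones. To our knowledge, the resulting threshold $N^{3/4}F^{1/2}$ is new. Acharya, Canonne and Tyagi [13] also test from randomly hashed samples, but their tester knows both the domain and the hash function.

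## III. Model and Main Results

### A. Notation

Logarithms are to base 2, and $C$ denotes an absolute constant whose value may change. We assume $N,d\ge2$.

- $Y=(Y_1,\dots,Y_d)\in\mathbb Z^d$: the quantized activations of a layer.
- $X\in\mathbb Z$: the quantized activation of one filter in the next layer.
- $P$: the law of $(X,Y)$. We observe $N$ i.i.d. samples, with empirical law $\widehat P$.
- $Y_{-j}$: all coordinates except $Y_j$. For connection $j$, a value $z$ of $Y_{-j}$ is a *key*, and a value $c$ of $(X,Y_j)$ is a *color*.
- $v_z$: the vector with entries $v_{z,c}=P(\text{key }z,\ \text{color }c)$. Its mass is $p_z=|v_z|=\sum_cv_{z,c}$, and $\pi_z=v_z/p_z$. The dependence on $j$ is suppressed.

### B. Connectivity Scores

**Definition:** SNACS uses the generator $g(t)=\frac{(t-1)^2}{2(t+1)}$. For a bivariate law $\pi$ with marginals $\pi_x,\pi_y$, this gives
$$G(\pi)=\frac12\sum_{x,y}\frac{(\pi_{xy}-\pi_x\pi_y)^2}{\pi_{xy}+\pi_x\pi_y}\in[0,1].$$
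The score of connection $j$ is
$$\eta_j(P)=\sum_zp_z\,G(\pi_z).\tag{1}$$
This is the ACMI of $X$ and $Y_j$ given $Y_{-j}$, with scaling function $\varphi=1$. Any scaling $0\le\varphi\le1$, including the default of [1], can only reduce the score. A lower confidence bound for a scaled score is therefore also one for (1), and our ceilings apply to it.

**Plug-in estimators:** The plug-in estimate is $\eta_j(\widehat P)$. When distinct quantized values land in distinct buckets, the SNACS estimate is the same sum, weighted by $\varphi$ and restricted to nonempty cells. For $0\le\varphi\le1$ it is then at most $\eta_j(\widehat P)$.

### C. Certified and Hashed Estimators

A possibly randomized estimator $(L_1,\dots,L_d)$ is **certified** if
$$\Pr\big(L_j>\eta_j(P)\big)\le\frac1{10d}\qquad\text{for every }j\text{ and every law }P\text{ on }\mathbb Z^{1+d}.\tag{2}$$

Let $h:\mathbb Z^{d-1}\to\{1,\dots,F\}$ be a uniformly random function, independent of the sample. The estimator is **$F$-hashed** if each $L_j$ is computed only from the $N$ observed triples $(X,Y_j,h(Y_{-j}))$ and independent randomness. It has no other access to $h$, and probabilities include the choice of $h$. Every function of the SNACS dependence graph, with its three variables hashed independently, is $F$-hashed with $F=c_HN$. Put
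$$n(N,F)=\min\{N^{3/4}F^{1/2},\,N^{3/2}\}.$$

**Theorem 1.** *Let $P$ be any law on $\mathbb Z^{1+d}$.*

*(a) For every sample, $\sum_j\eta_j(\widehat P)\le\frac13\log N$.*

*(b) Every certified estimator satisfies $\sum_jL_j\le\frac23\log N+1$ with probability at least $4/5$.*

*(c) Assume* **(A1)** *$F\ge\sqrt N$, and* **(A2)** *under $P$, each of $X,Y_1,\dots,Y_d$ takes at most $q$ values, where $q\ge2$. Then every certified $F$-hashed estimator satisfies, with probability at least $4/5$,*
$$\sum_jL_j\le\tfrac13\log n(N,F)+C\log(dq).$$

The proof is in Appendix B. Assumption (A2) describes the law that generates the data, while the requirement (2) still ranges over all laws.

### D. Matching Construction

Let $P_d^*$ be the law under which $Y$ is uniform on $\{0,1\}^d$ and
$$X=\mathrm{ReLU}(Y_1+\dots+Y_d).$$
Given any key, $Y_j$ is a fair bit and $X$ is an injective function of it. Hence every score equals $1/3$.

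**Theorem 2.** *There is an absolute constant $C_1$ such that, under $P_d^*$, each of the following estimators has total at least $d/3-1$ with probability at least $9/10$:*

*(a) the plug-in estimator, if $N\ge C_1d^92^d$;*

*(b) some certified estimator, if $N^2\ge C_1d^92^d$;*

*(c) some certified $F$-hashed estimator, if $F\ge\sqrt N$ and $n(N,F)\ge C_1d^92^d$.*

The proof is in Appendix C. The estimators in (b) and (c) satisfy (2) for all laws, but their power is tuned to $P_d^*$. Part (c) uses the following procedure.

> **Algorithm 1: Certifying connection $j$ from a hash table**
>
> Set $s=N/6$, $n_0=2^{d-1}$ and $\varepsilon=1/(10d)$.
>
> 1. Reduce $X$ and $Y_j$ modulo 2, so that colors lie in $\{0,1\}^2$. Let $w(c,c')$ be $0$, $-1$ or $2$ when $c,c'$ differ in zero, one or two coordinates, respectively.
> 2. Take three disjoint subsamples with independent $\mathrm{Poisson}(s)$ sizes. If the sizes total more than $N$, return $0$.
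> 3. Let $B^{(i)}_{b,c}$ be the count of color $c$ in bucket $b$ for subsample $i$, minus the average of this count over the $F$ buckets. Let $B^{(i)}_b=\sum_cB^{(i)}_{b,c}$.
> 4. Compute
> $$T_2=\frac F{F-1}\sum_{b,c,c'}w(c,c')B^{(1)}_{b,c}B^{(2)}_{b,c'},\qquad T_3=\frac{F^2}{(F-1)(F-2)}\sum_bB^{(1)}_bB^{(2)}_bB^{(3)}_b.$$
> 5. Return $\frac13-\frac1d$ if $T_2\ge(1-\varepsilon)s^2/n_0$ and $T_3\le(1+\varepsilon)s^3/n_0^2$. Otherwise return $0$.

**Interpretation:** Informally, pairs of samples with the same key reveal dependence, but they could all come from keys of negligible total mass. Excluding this requires counting triples. There are about $N^3/n_0^2$ true triples, while accidental ones create noise of order $N^{3/2}/F$. The true count exceeds both this noise and $1$ exactly when $n_0<n(N,F)$.

## IV. Consequences

### A. Comparison of Estimators

Take the largest $d$ allowed in each part of Theorem 2. Then $d=O(\log N)$ and $q=d+1$, so each ceiling in Theorem 1 is attained to within $O(\log\log N)$.

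The theorems also determine the sample size needed to reach a total of $d/3-1$ under $P_d^*$ with probability $9/10$. Sufficiency is Theorem 2. For necessity, events of probabilities $9/10$ and $4/5$ must intersect, so $d/3-1$ cannot exceed the ceiling. Table I lists the outcome.

**Table I.** Leading terms of the ceilings, and sample sizes for $P_d^*$ up to factors polynomial in $d$ (with $c_H$ fixed).

| Estimator | Ceiling | Samples |
|---|---|---|
| Plug-in, no collisions | $\frac13\log N$ | $2^d$ |
| Certified, $F=\lceil\sqrt N\rceil$ | $\frac13\log N$ | $2^d$ |
| Certified, $F=c_HN$ | $\frac5{12}\log N$ | $2^{4d/5}$ |
| Certified, $F\ge N^{3/2}$ | $\frac12\log N$ | $2^{2d/3}$ |
| Certified, unrestricted | $\frac23\log N$ | $2^{d/2}$ |

### B. Wide Layers

Theorem 1(c) is of interest when $\log(dq)$ is small compared with $\log N$. Parts (a) and (b) need no such condition. The run-time experiment of [1] uses $N=2000$. At that sample size, the collision-free SNACS scores entering a filter total at most $3.66$ for any $0\le\varphi\le1$, whatever the width or the quantization step.

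Now consider any rule that keeps a connection of true score below $\delta$ with probability at most $1/(10d)$, for every law. Then $L_j=\delta\cdot\mathbf 1\{j\text{ is kept}\}$ is certified. With $N=2000$, the rule therefore keeps at most $8.32/\delta$ connections into a given filter, with probability at least $4/5$. This holds even when every true score is $1/3$.

## V. Conclusion

The total connectivity that a sample can certify grows only logarithmically in its size, and we have found the leading constant as a function of the table size. On our example, better use of a linear-size table lowers the sample exponent from $d$ to $4d/5$. Any further gain requires a larger table or access to the keys, and $d/2$ is the limit. We leave open tables with fewer than $\sqrt N$ buckets, and whether the term $\log d$ in Theorem 1(c) can be removed.

## Appendix A: Bounds on ACMI

For a nonnegative vector $u$, define
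$$\Psi(u)=\sum_yu_y\frac{|u|-u_y}{|u|+u_y}=|u|-\sum_y\frac{2u_y^2}{|u|+u_y},\qquad\Psi(0)=0.$$
This function is nonnegative and homogeneous of degree one. We write $H$ for Shannon entropy.

**Lemma 1.** *If a finitely supported law $\pi$ has second marginal $u$, then $G(\pi)\le\Psi(u)\le\frac13H(u)$.*

*Proof.* Direct substitution shows that $\Psi(u)$ is the value of $G$ for two identical copies of a variable with law $u$. The first inequality is then data processing for $f$-divergences.

For the second, let $\omega(t)=\frac13\log\frac1t-\frac{1-t}{1+t}$. We must show $\sum_yu_y\omega(u_y)\ge0$. On $(0,\frac12]$ we have $(1+t)^2/t\ge\frac92>6\ln2$, so $\omega$ is decreasing there. Also $\omega(\frac12)=0$. This settles the case in which every $u_y\le\frac12$, and a point mass is trivial.

Otherwise one entry is $t\in(\frac12,1)$ and all others are at most $1-t$. With $x=(2t-1)^2$, the sum is at least
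$$t\omega(t)+(1-t)\omega(1-t)=\frac13\Big[H(t,1-t)-1+\frac{8x}{9-x}\Big].$$
The series $1-H(t,1-t)=\sum_{k\ge1}\frac{x^k}{2k(2k-1)\ln2}$ has coefficients summing to $1$, and the first is below $\frac34$. Hence
$$1-H(t,1-t)\le\frac{x(3+x)}4\le\frac{8x}{9-x},$$
because $(3+x)(9-x)\le32$ on $[0,1]$. ∎

**Lemma 2.** *(i) If $P$ is supported on at most $M$ points, then $\sum_j\eta_j(P)\le\frac13\log M$.*

*(ii) Under (A2), for every $0<\theta\le1$,*
$$\sum_j\ \sum_{z:\,p_z\ge\theta}p_zG(\pi_z)\le\frac13\log\frac{dq}\theta+\frac32.$$

*Proof.* Let $u_z$ be the vector with entries $P(Y_j=y,\,Y_{-j}=z)$. Lemma 1 and Han's argument [6] give
$$\sum_j\eta_j(P)\le\sum_{j,z}\Psi(u_z)\le\frac13\sum_jH(Y_j\mid Y_{-j})\le\frac13\sum_jH(Y_j\mid Y_1,\dots,Y_{j-1})=\frac13H(Y).\tag{3}$$
This proves (i).

For (ii), let $A$ be the set of values of $Y$ with probability at least $\theta/(dq)$, so that $|A|\le dq/\theta$. Obtain $u_z^A$ from $u_z$ by deleting the mass outside $A$. If $p_z\ge\theta$, the deleted mass is at most $\theta/d\le p_z/d$. Each partial derivative of $\Psi$ is at most
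$$1+\sum_y\frac{2u_y^2}{(|u|+u_y)^2}\le\frac32.$$
Therefore $p_zG(\pi_z)\le\Psi(u_z^A)+3p_z/(2d)$ for these keys. The second terms total at most $\frac32$. By homogeneity and (3), applied to the law conditioned on $Y\in A$, the first terms total at most $\frac13\log|A|$. They vanish if $A$ is empty. ∎

**Lemma 3.** *For a law $\pi$ on $\{0,1\}^2$, let $\tau=4|\det\pi|$. Then $\tau\le1$ and $G(\pi)\ge\frac43\tau-1$.*

*Proof.* Relabel so that $\det\pi\ge0$. Then $\pi_{xy}-\pi_x\pi_y$ equals $\tau/4$ on the diagonal and $-\tau/4$ off it. By the AM–GM inequality, $\sqrt\tau\le\pi_{00}+\pi_{11}\le1$. Hence the sum $\sigma$ of $\pi_{xy}+\pi_x\pi_y$ over the diagonal satisfies
$$\sigma=2(\pi_{00}+\pi_{11})-\tau/2\ge3\tau/2.$$
Apply $\frac{a^2}{2b}\ge af-\frac12bf^2$ to each term of $G$, with $f=\frac13$ on the diagonal and $f=-1$ off it. This gives $G\ge\frac23\tau+\frac49\sigma-1\ge\frac43\tau-1$. ∎

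## Appendix B: Proof of Theorem 1

Part (a) is Lemma 2(i) applied to $\widehat P$.

For (b), draw $M=5N^2$ independent points from $P$, and let $Q$ be their empirical law. Give the estimator $N$ of these points, chosen with independent uniform indices. Conditionally on the $M$ points, this is an i.i.d. sample from $Q$. By (2) and Lemma 2(i), the event $\sum_jL_j>\frac13\log M$ has probability at most $1/10$.

The indices are distinct with probability at least $9/10$, and conditionally on this the sample is i.i.d. from $P$. So the event has probability at most $1/9$ under $P$. Since $\frac13\log M\le\frac23\log N+1$, part (b) follows.

We prove (c) in three steps.

**Step 1: Comparing hash tables through moments.** For $\mathbf r,\mathbf k\in\mathbb N^K$ we use the multi-index notation $|\mathbf r|$, $\mathbf r!$ and $v^{\mathbf r}$. We write $\mathbf k^{\underline{\mathbf r}}=\prod_ck_c(k_c-1)\cdots(k_c-r_c+1)$.

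A finite family $\mathcal V$ of nonnegative vectors in $\mathbb R^K$ generates a random $F\times K$ table as follows. Independently for each $v\in\mathcal V$, draw independent Poisson counts with mean vector $sv$, and add them to a uniformly chosen row.

**Lemma 4.** *Let $\mathcal V,\mathcal V'$ have the same sum $m$, with all entries positive. Suppose all their vectors satisfy $|v|\le\rho$, where $Ks\rho\le\frac12$. Put $\Delta_{\mathbf r}=\sum_{\mathcal V}v^{\mathbf r}-\sum_{\mathcal V'}v^{\mathbf r}$. Then the two tables are within total variation distance $CKs\rho+\min\{D_1,D_2\}$, where*
$$D_1=\sum_{\mathbf r\ne0}\frac{(2s)^{|\mathbf r|}|\Delta_{\mathbf r}|}{\mathbf r!},\qquad D_2^2=\frac1F\sum_{\mathbf r\ne0}\frac{(2sF)^{|\mathbf r|}\Delta_{\mathbf r}^2}{\mathbf r!\,m^{\mathbf r}}.$$

*Proof.* Call a nonzero count vector a *cluster*. The expected number of clusters equal to $\mathbf k$ is
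$$\Lambda_{\mathbf k}=\sum_{v\in\mathcal V}e^{-s|v|}\frac{(sv)^{\mathbf k}}{\mathbf k!},$$
and $\Lambda'_{\mathbf k}$ is defined likewise.

We use the following result of Roos [12, Theorem 1]. Suppose each of finitely many independent trials falls in at most one category, and trial $i$ falls in category $k$ with probability $a_{ik}$. Then the category counts are within total variation distance $8.8\sum_k(\sum_ia_{ik}^2)/(\sum_ia_{ik})$ of independent Poisson variables with the same means. The statement extends from finitely to countably many categories by taking a limit.

Here this bound is at most $8.8\sum_{\mathbf k\ne0}(s\rho)^{|\mathbf k|}/\mathbf k!\le CKs\rho$. At that cost, we may assume that the numbers of clusters of each type are independent Poisson variables, with each cluster placed in an independent uniform row.

Coupling these Poisson variables bounds the remaining distance by $\sum_{\mathbf k\ne0}|\Lambda_{\mathbf k}-\Lambda'_{\mathbf k}|$. Expanding the exponential gives
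$$\Lambda_{\mathbf k}-\Lambda'_{\mathbf k}=\sum_{\mathbf l}\frac{(-1)^{|\mathbf l|}s^{|\mathbf k+\mathbf l|}\Delta_{\mathbf k+\mathbf l}}{\mathbf k!\,\mathbf l!},$$
so the distance is at most $D_1$.

To obtain $D_2$, let $\mathsf T_t$ be the table with intensities $t\Lambda+(1-t)\Lambda'$, for $0\le t\le1$. Singleton clusters of color $c$ have intensity at least $e^{-1/2}sm_c\ge sm_c/2$. We can therefore write $\mathsf T_t=S+\mathsf R_t$ with independent summands, where the entries $S_{b,c}$ are independent Poisson variables with means $\mu_c=sm_c/(2F)$.

Adding $\mathbf k$ to row $S_b$ changes the law of $S$ by the likelihood ratio $\ell_{\mathbf k}(S_b)=S_b^{\underline{\mathbf k}}/\mu^{\mathbf k}$. For a function $0\le f\le1$ of the table, differentiating in the Poisson intensities thus gives
$$\frac d{dt}\mathbb Ef(\mathsf T_t)=\mathbb E\Big[f(\mathsf T_t)\,\frac1F\sum_b\Gamma(S_b)\Big],\qquad\Gamma=\sum_{\mathbf k\ne0}(\Lambda_{\mathbf k}-\Lambda'_{\mathbf k})(\ell_{\mathbf k}-1).$$
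The variables $\Gamma(S_b)$ are i.i.d. and centered. Hence the derivative is at most $(\mathbb E\Gamma^2/F)^{1/2}$ in absolute value.

The product formula $x^{\underline k}x^{\underline l}=\sum_r\binom kr\binom lr r!\,x^{\underline{k+l-r}}$ gives the standard Charlier identity
$$\mathbb E(\ell_{\mathbf k}-1)(\ell_{\mathbf l}-1)=\sum_{\mathbf r\ne0}\frac{\mathbf k^{\underline{\mathbf r}}\,\mathbf l^{\underline{\mathbf r}}}{\mathbf r!\,\mu^{\mathbf r}}.$$
Poisson factorial moments give $\sum_{\mathbf k}(\Lambda_{\mathbf k}-\Lambda'_{\mathbf k})\mathbf k^{\underline{\mathbf r}}=s^{|\mathbf r|}\Delta_{\mathbf r}$ for $\mathbf r\ne0$. Therefore $\mathbb E\Gamma^2/F=D_2^2$. The rearrangements are justified because the same sums are finite with $\Lambda+\Lambda'$ in place of $\Lambda-\Lambda'$. Integrating over $t$ finishes the proof. ∎

**Step 2: Constructing an indistinguishable law.** Fix $j$. There are at most $K=q^2$ colors. Write $n=n(N,F)$, and note that $n\ge N$ by (A1). For a small absolute constant $\beta>0$, set
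$$s=2N,\qquad\rho=\frac\beta{dKn},\qquad\theta=\frac\rho{d^2K}.$$

Call a key *light* if $0<p_z<\theta$, and let $m$ be the sum of $v_z$ over light keys. Call a light key *regular* if $v_z\le(\rho/d)m$ in every coordinate. Any other light key has a color $c$ with $p_z<\theta<v_{z,c}/(dKm_c)$. Summing over keys and colors shows that the irregular light keys have total mass at most $1/d$.

By Carathéodory's theorem for cones, there are a set $J$ of at most $2K^2$ regular keys and weights $x_z\ge0$ such that
$$\sum_{z\text{ regular}}\big(v_z,\ v_zv_z^\top\big)=\sum_{z\in J}x_z\big(v_z,\ v_zv_z^\top\big).$$
Define a law $Q_j$ by deleting all regular keys and adding unused keys from $\mathbb Z^{d-1}$ as follows.

- For each $z\in J$, add $\lfloor x_z/d^2\rfloor$ keys with vector $dv_z$. In each color, these restore at most a fraction $1/d$ of the deleted mass.
- Restore the remaining mass of each color $c$ with finitely many keys that carry only that color, each of mass at most $\rho^2m_c$.

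Keys with one color have $G=0$. The enlarged keys have total mass at most $1/d$, as do the irregular light keys. Hence
$$\eta_j(Q_j)\le\sum_{z:\,p_z\ge\theta}p_zG(\pi_z)+\frac2d.\tag{4}$$

Keys with $p_z\ge\theta$ add the same independent contribution to both tables. We apply Lemma 4 to the remaining keys of $P$ and $Q_j$, ignoring colors with $m_c=0$. Every deleted or added vector is at most $\rho m$ coordinatewise. It follows that
$$|\Delta_{\mathbf r}|\le\begin{cases}0,&|\mathbf r|=1,\\2K^2\rho^2m^{\mathbf r},&|\mathbf r|=2,\\\rho^{|\mathbf r|-1}m^{\mathbf r},&|\mathbf r|\ge3.\end{cases}$$
For $|\mathbf r|=2$, rounding removes at most $|J|\rho^2m^{\mathbf r}$, and the one-color keys add at most $\rho^2m^{\mathbf r}$. For $|\mathbf r|\ge3$, the deleted and the added sums each lie in $[0,\rho^{|\mathbf r|-1}m^{\mathbf r}]$.

We now use $\sum_{|\mathbf r|=r}m^{\mathbf r}/\mathbf r!\le1/r!$. If $F\ge N^{3/2}$, then $n^2=N^3$. Since $N\rho\le1$,
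$$D_1\le CK^2N^3\rho^2=C(Kn\rho)^2.$$
If $F<N^{3/2}$, then $n^4=N^3F^2$. Since $NF\rho^2\le(n\rho)^2\le1$,
$$D_2^2\le\frac1F\Big[2K^4(4NF)^2\rho^4+\sum_{r\ge3}\frac{(4NF)^r\rho^{2r-2}}{r!}\Big]\le CK^4N^3F^2\rho^4=C(Kn\rho)^4.$$
Finally, $Kn\rho=\beta/d$ and $Ks\rho\le2\beta/d$. For small $\beta$, the tables under $P$ and $Q_j$ are therefore within distance $1/(20d)$.

**Step 3: Summing over connections.** These tables are the bucket-by-color counts of a hashed sample of $\mathrm{Poisson}(2N)$ size. Listing the observations in random order recovers the law of that sample. Its size is independent of the observations and is at least $N$ with probability at least $\frac12$. Hence hashed samples of size $N$ from $P$ and $Q_j$ are within distance $1/(10d)$.

Applying (2) to $Q_j$ shows that, under $P$,
$$\Pr\big(L_j>\eta_j(Q_j)\big)\le\frac1{5d}.$$
A union bound, (4) and Lemma 2(ii) now give, with probability at least $4/5$,
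$$\sum_jL_j\le\frac13\log\frac{dq}\theta+\frac72=\frac13\log n+\frac13\log\frac{d^4q^5}\beta+\frac72.\qquad∎$$

## Appendix C: Proof of Theorem 2

Throughout this appendix, colors are reduced modulo 2, so each $v_z$ is a $2\times2$ matrix. Let $\tau_z=4|\det\pi_z|$. Data processing and Lemma 3 show that, for every law $P$,
$$\eta_j(P)\ge\frac43\sum_zp_z\tau_z-1.\tag{5}$$

**Step 1: Parts (a) and (b).** We have $p_z\tau_z=4|\det v_z|/|v_z|$, and the partial derivatives of $4\det v/|v|$ are at most $5$ in absolute value. Under $P_d^*$ every $\tau_z$ equals $1$. Thus (5) gives
$$\|P-P_d^*\|_1\le\frac1{7d}\quad\Longrightarrow\quad\eta_j(P)\ge\frac13-\frac1d\ \text{ for all }j.\tag{6}$$
Part (a) follows from (6), the bound $\mathbb E\|\widehat P-P_d^*\|_1\le\sqrt{2^d/N}$, and Markov's inequality.

For (b) we use identity testing [14]. For a known law on $k$ symbols, $O(\sqrt k/\alpha^2)$ samples distinguish equality from $\ell_1$ distance at least $\alpha$, with error at most $1/3$. Merge all points outside the support of $P_d^*$ into one symbol, which preserves the distance to $P_d^*$. Take $\alpha=1/(7d)$, and reduce the error to $1/(10d)$ by a majority vote. This uses $O(2^{d/2}d^2\log d)\le N$ samples. Return $L_j=\frac13-\frac1d$ for all $j$ if the test accepts, and $0$ otherwise. By (6) this estimator is certified, and it has the stated power.

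**Step 2: A moment certificate.** We turn to Algorithm 1. For an arbitrary law $P$, put
$$W(v)=\sum_{c,c'}w(c,c')v_cv_{c'},\qquad M_2=\sum_zW(v_z),\qquad M_3=\sum_zp_z^3.$$
Writing $a=v_{00}+v_{11}$ and $a'=v_{01}+v_{10}$, we have
$$W(v)=4(v_{00}v_{11}+v_{01}v_{10})-2aa'.$$
If $a\ge a'$, then $8v_{01}v_{10}\le2aa'$, so $W(v)\le4|\det v|$. The other case is symmetric. By Cauchy–Schwarz and $\tau_z\le1$,
$$M_2\le\sum_zp_z^2\tau_z\le\Big(M_3\sum_zp_z\tau_z\Big)^{1/2}.$$
Together with (5), this yields
$$M_2\ge0\quad\Longrightarrow\quad\eta_j(P)\ge\frac{4M_2^2}{3M_3}-1.\tag{7}$$
Under $P_d^*$ we have $M_2=1/n_0$ and $M_3=1/n_0^2$.

**Step 3: Bias and variance under hashing.** For large $C_1$, the hypotheses imply $F\ge3$ and $N\ge80d$. We analyze the algorithm with an unlimited supply of samples. The actual algorithm differs only when the Poisson sizes total more than $N$. This has probability at most $2/N\le1/(40d)$, and the output is then $0$, which never violates (2).

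Let $U^{(i)}_{z,c}$ be the count of key $z$ and color $c$ in subsample $i$. These are independent Poisson variables. Their totals $U^{(i)}_z$ over colors have means $\lambda_z=sp_z$. With $\xi_b(z)=\mathbf 1\{h(z)=b\}-1/F$, we have $B^{(i)}_{b,c}=\sum_zU^{(i)}_{z,c}\xi_b(z)$. Thus $T_2$ and $T_3$ are linear combinations of the kernels
$$\kappa(z,z')=\sum_b\xi_b(z)\xi_b(z'),\qquad\kappa(z,z',z'')=\sum_b\xi_b(z)\xi_b(z')\xi_b(z'').$$
Direct calculation gives
$$\kappa(z,z')=\mathbf 1\{h(z)=h(z')\}-\tfrac1F,\qquad\kappa(z,z,z')=\big(1-\tfrac2F\big)\kappa(z,z').$$

When all keys coincide, the kernels cancel the normalizing factors in Algorithm 1. Every other kernel has mean zero in each of its hash values, conditionally on the rest. Hence
$$\mathbb ET_2=s^2M_2,\qquad\mathbb ET_3=s^3M_3,$$
and nonconstant kernels on different sets of keys are orthogonal. Their second moments are at most $1/F$ for two distinct keys. For three distinct keys the second moment is $\sum_{b,b'}(\mathbb E\xi_b\xi_{b'})^3\le1/F^2$. Each set of keys arises from at most six ordered tuples.

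Let $A_k=\sum_z(\lambda_z+\lambda_z^2)^k$. Conditioning on the counts and using the law of total variance gives
$$\operatorname{Var}T_2\le C\Big[\sum_z(\lambda_z^2+\lambda_z^3)+\frac{A_1^2}F\Big],$$
$$\operatorname{Var}T_3\le C\Big[\sum_z(\lambda_z^3+\lambda_z^5)+\frac{A_1A_2}F+\frac{A_1^3}{F^2}\Big].$$
In each bracket, the first sum bounds the variance of the terms whose keys all coincide.

Define
$$u_0=\frac{s^3}{n_0^2},\qquad u=\max\{s^3M_3,\,u_0\},\qquad R=\frac{n(N,F)^2}{216\,n_0^2}.$$
Then $u_0=R\max\{1,N^{3/2}/F\}$ and $1\le C_1^2d^{18}/54\le R\le N^3$. Since $\sum\lambda_z=s$ and $\sum\lambda_z^3\le u$, we have $\sum\lambda_z^2\le\sqrt{su}$ and $\sum\lambda_z^k\le u^{k/3}$ for $k\ge3$. So $A_1\le s+\sqrt{su}$ and $A_2\le2(\sqrt{su}+u^{4/3})$. Substitution gives
$$\frac{\operatorname{Var}T_3}{u^2}\le C\Big[\frac1{u^{1/3}}+\frac{N^{3/2}}{Fu^{3/2}}+\frac N{Fu^{2/3}}+\frac{N^{1/2}}{Fu^{1/6}}+\frac{N^3}{F^2u^2}+\frac{N^{3/2}}{F^2u^{1/2}}\Big]\le CR^{-1/6}.$$
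The last step uses $u\ge R$, $u\ge RN^{3/2}/F$ and $F\ge\sqrt N$. If $s^3M_3\le2u_0$, then, since $(s^2/n_0)^2=su_0$,
$$\frac{\operatorname{Var}T_2}{(s^2/n_0)^2}\le C\Big[\frac1{\sqrt{su_0}}+\frac1s+\frac s{Fu_0}+\frac1F\Big]\le CR^{-1/6}.$$

For large $C_1$, Chebyshev's inequality shows that each of the following fails with probability at most $1/(40d)$:
$$|T_3-s^3M_3|\le\varepsilon u,\tag{8}$$
$$|T_2-s^2M_2|\le\varepsilon s^2/n_0,\quad\text{provided }M_3\le2/n_0^2.\tag{9}$$

**Step 4: Validity and power.** Every law falls in one of three cases.

- If $M_3>(1+3\varepsilon)/n_0^2$, then (8) gives $T_3>(1+\varepsilon)u_0$, and the algorithm returns $0$.
- If $M_3\le(1+3\varepsilon)/n_0^2$ and $M_2<(1-2\varepsilon)/n_0$, then (9) gives $T_2<(1-\varepsilon)s^2/n_0$, and the algorithm returns $0$.
- Otherwise, (7) gives $\eta_j(P)\ge\frac43(1-7\varepsilon)-1\ge\frac13-\frac1d$, so neither possible output overstates the score.

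Thus (2) holds. Under $P_d^*$, inequalities (8) and (9) imply that the output is $\frac13-\frac1d$. Including the event that the sample runs out, each connection fails with probability at most $3/(40d)$. A union bound gives $\sum_jL_j=d/3-1$ with probability at least $9/10$. ∎

## References

[1] M. Ravi Ganesh, D. Blanchard, J. J. Corso, and S. Yasaei Sekeh, "Slimming neural networks using adaptive connectivity scores," arXiv:2006.12463, 2020.

[2] M. Ravi Ganesh, J. J. Corso, and S. Yasaei Sekeh, "MINT: Deep network compression via mutual information-based neuron trimming," in *Proc. ICPR*, 2020.

[3] S. Yasaei Sekeh and A. O. Hero, "Geometric estimation of multivariate dependency," *Entropy*, vol. 21, 2019.

[4] M. Noshad, Y. Zeng, and A. O. Hero, "Scalable mutual information estimation using dependence graphs," in *Proc. ICASSP*, 2019.

[5] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," in *Proc. AISTATS*, 2020.

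[6] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.

[7] R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Ann. Statist.*, vol. 48, 2020.

[8] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart, "Testing conditional independence of discrete distributions," in *Proc. STOC*, 2018.

[9] T. Batu and C. L. Canonne, "Generalized uniformity testing," in *Proc. FOCS*, 2017.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart, "Sharp bounds for generalized uniformity testing," in *Proc. NeurIPS*, 2018.

[11] P. Valiant, "Testing symmetric properties of distributions," *SIAM J. Comput.*, vol. 40, 2011.

[12] B. Roos, "On the rate of multivariate Poisson convergence," *J. Multivariate Anal.*, vol. 69, 1999. The bound used here is restated as (1.12) in arXiv:1509.04167.

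[13] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints II: Communication constraints and shared randomness," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[14] G. Valiant and P. Valiant, "An automatic inequality prover and instance optimal identity testing," *SIAM J. Comput.*, vol. 46, 2017.
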